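\documentclass[twocolumn]{autart}

\usepackage{amsmath,mathtools,amssymb}
\usepackage{enumitem}

\newtheorem{defin}{Definition}
\newtheorem{exam}{Example}
\newtheorem{assmpt}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ki}{\mathcal{K}_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\bom}{\bar\omega}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rg}[1]{\langle#1\rangle}
\def\mer{\hfill$\circ$}
\renewcommand{\qed}{$\hfill\blacksquare$}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{Input-to-State Stabilization with Respect to Prescribed Moving Averages of Actuator Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
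An input-power-to-state stable (IPSS) system tolerates inputs of bounded average power. However, the system dictates how power must be measured, and cancellations within an oscillating input are ignored. This paper asks which moving averages of an actuator disturbance can be prescribed when the feedback may be redesigned. The plants are control-affine, have smooth input vector fields, and have been uniformly globally asymptotically stabilized by continuous feedback. Three results are proved. (a) If the Lie algebra of the input vector fields has constant rank away from the origin, then an additional smooth time-varying feedback achieves input-to-state stability with respect to signed iterated moving averages of any prescribed H\"older order $\alpha\in(0,1]$. For smooth plants, this yields noise-to-state stability under Stratonovich white actuator noise of unknown constant intensity. (b) A gradient feedback, time-invariant if the stabilized plant is, suffices for $\alpha>1/2$ with no rank condition, and for every $\alpha$ if the input vector fields span an involutive distribution of constant rank. (c) The threshold is sharp: in a three-dimensional example with $\alpha\le 1/2$, no continuous time-invariant feedback suffices, and no continuous feedback at all suffices if the iterated averages are omitted.
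\end{abstract}
\end{frontmatter}

\section{Introduction}

Input-to-state stability (ISS) bounds the state of a system by a decaying term plus a function of the input amplitude. The concept was introduced together with a design theorem: a control-affine system that can be stabilized by smooth feedback can also be made ISS with respect to actuator disturbances \cite{sontag89}. If sampled discontinuous feedback is allowed, global asymptotic controllability is enough \cite{mrs04}. These theorems give no bound for disturbances of unbounded amplitude.

Such disturbances are often well behaved on average. The robustness of ISS systems to inputs with a small moving average of $\rho(|d|)$, for a suitable $\rho\in\Ki$, was established in \cite{grotli16}. Haimovich, Liu, Russo and Mancilla-Aguilar \cite{hlrm25} called the corresponding state bound input-power-to-state stability (IPSS). They proved that it follows from a dissipation-form ISS-Lyapunov function and, under continuity and time-uniform Lipschitz conditions, from ISS itself. Signed averages, in which oscillations cancel, appear in the sufficient conditions of \cite{efimov24} and in the results on rapidly varying signals of \cite{tmn01}. All these works analyze a given system. In particular, the function $\rho$ obtained in \cite{hlrm25} comes from a Lyapunov function, and the disturbance at hand need not have finite power in that sense. For a growing chirp, or for increasingly accurate approximations of white noise, no $\rho$ gives a finite bound.

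Two questions follow: (i) which moving averages can be \emph{prescribed} in the design theorem of \cite{sontag89}, and (ii) what kind of feedback is then needed. This paper addresses both for stabilized control-affine plants with smooth input vector fields. The main result, Theorem~\ref{thm:main}, assumes that the Lie algebra of these fields has constant rank away from the origin. It shows that smooth time-varying feedback achieves ISS with respect to every measure of the disturbance under which the \emph{driftless} system moves little in a short time and responds little to small disturbances. Signed iterated averages of every H\"older order qualify. Consequently, a smooth plant of this kind can be made noise-to-state stable under Stratonovich white actuator noise (Corollary~\ref{cor:noise}). Theorem~\ref{thm:grad} gives conditions under which gradient feedback is enough, and Theorem~\ref{thm:sharp} shows that the thresholds in these conditions cannot be improved. No bounds uniform in time are imposed on the plant.

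The difficulty is that the disturbance term in the derivative of a Lyapunov function cannot be dominated pointwise. Strong feedback confines the state near the set where the feedback cannot decrease that function. There the disturbance may act very many times per unit of time, and its effects could add up. Lemma~\ref{lem:descend} shows that they do not if the Lyapunov function is generic.

Related stochastic and pathwise results start from hypotheses that already involve the noise: a stochastic Lyapunov function \cite{dkw01}, stochastic stability \cite{moldenhauer26}, or a Lyapunov inequality strengthened for rough inputs \cite{ducjost25}. Here the only stability hypothesis concerns the undisturbed plant. Several tools are borrowed. The estimates for irregular inputs go back to Young \cite{young36} and Lyons \cite{lyons98}, and the removal of an input by a flow is as in \cite{sussmann78}. Oscillatory controls that generate Lie brackets, and time-varying feedback that bypasses topological obstructions, are classical \cite{liu97,coron92}. Isolated critical points and inequalities of \L ojasiewicz type are used in \cite{agostiniani17} to study singular limits of undisturbed gradient flows.

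\section{Preliminaries}

\subsection{Notation}

The classes $\Ki$ and $\KL$ have their usual meaning. Smooth means $C^\infty$; on a set that is not open, it means smooth on a neighborhood. Euclidean and induced norms are written $|\cdot|$, and $p\wedge q=p_1q_2-p_2q_1$ for $p,q\in\R^2$. The set of measurable, locally essentially bounded functions $d:\Rp\to\R^m$ is $\cU$. For an interval $I$, $d_I$ is the product of $d$ and the indicator of $I$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,1]\to\Rp$ that vanishes exactly at $0$. Thus $\omega(h)/h$ is nonincreasing, $\omega(h)\ge h\omega(1)$ and $\omega(h)=\int_0^h\omega'$.

\subsection{The time-varying plant}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(t,x)+G(t,x)(u+d),
\end{equation}
with state $x\in\R^n$, control $u\in\R^m$ and disturbance $d\in\cU$. The columns of $G$ are $g_1,\dots,g_m$. A continuous feedback that stabilizes the undisturbed plant is assumed to be included in $f$.

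\begin{assmpt}\label{ass:standing}
The function $f$ is continuous and $G$ is smooth on $\R\times\R^n$. There is $\beta_0\in\KL$ such that all solutions of $\dot x=f(t,x)$ satisfy $|x(t)|\le\beta_0(|x(t_0)|,t-t_0)$ for $t\ge t_0\ge0$.
\end{assmpt}

The \emph{periodic case} is that in which $f$ and $G$ are $1$-periodic in $t$. It includes time-invariant plants. Let $D(t,x)$ be the span of the values at $x$ of the fields $g_i(t,\cdot)$ and of all their iterated Lie brackets. Some results require the following.

\begin{assmpt}\label{ass:rank}
The dimension $q$ of $D(t,x)$ is the same at all $(t,x)$ with $x\ne0$.
\end{assmpt}

This holds, for instance, for bracket-generating fields, and for a single field that vanishes at most at $x=0$. A feedback $u=k(t,x)$ is \emph{admissible} if it is smooth on $\Rp\times\R^n$ and vanishes near $\Rp\times\{0\}$.

It is convenient to add a clock $\theta$ to the state. With $X=(\theta,x)$, $F=(1,f)$, and $\Gamma$ the matrix with columns $\Gamma_i=(0,g_i)$, the closed loop becomes
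\begin{equation}\label{eq:ext}
\dot X=F(X)+\Gamma(X)\big(k(X)+d(t)\big).
\end{equation}
Solutions of \eqref{eq:ext} need not satisfy $\theta(t)=t$. The space $D$ is identified with $\{0\}\times D$.

\subsection{Stability properties}

A \emph{gauge} is a map $N:\cU\to[0,\infty]$.

\begin{defin}
A closed loop is $N$-ISS if there are $\beta\in\KL$ and $\gamma\in\Ki$ such that, whenever $N(d)<\infty$, every maximal solution starting at a time $t_0\ge0$ is defined for all $t\ge t_0$ and satisfies
\begin{equation}\label{eq:NISS}
|x(t)|\le\beta(|x(t_0)|,t-t_0)+\gamma(N(d)).
\end{equation}
\end{defin}

Three families of gauges are considered. For $\rho\in\Ki$, a modulus $\omega$ and $\alpha\in(0,1]$, let
\begin{align}
\norm{d}_{\rho,1}&:=\sup_{t}\int_t^{t+1}\rho(|d(s)|)\,ds,\label{eq:power}\\
[d]_\omega&:=\sup_{t,h}\frac{1}{\omega(h)}\Big|\int_t^{t+h}d(s)\,ds\Big|,\label{eq:avg}\\
\rg{d}_\alpha&:=\max_{1\le l\le\lfloor1/\alpha\rfloor}\ \sup_{t,h}\ h^{-\alpha}\,|I^l_{t,t+h}(d)|^{1/l},\label{eq:rough}
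\end{align}
where $t\ge0$, $0<h\le1$ and
\[
I^l_{s,t}(d):=\int_{s<\tau_1<\dots<\tau_l<t}d(\tau_1)\otimes\dots\otimes d(\tau_l)\,d\tau .
\]
With the gauge \eqref{eq:power}, $N$-ISS is the IPSS property of \cite{hlrm25} with gain $\rho$. The bound $[d]_\omega\le r$ says that the signed average of $d$ over each window of length $h$ has norm at most $r\omega(h)/h$. For $\omega(h)=h$ this is an amplitude bound. The gauge \eqref{eq:rough} is the $\alpha$-H\"older rough path norm \cite{frizvictoir10} of the primitive of $d$ on moving windows. For $\alpha>1/2$ it equals \eqref{eq:avg} with $\omega(h)=h^\alpha$. Each of the three gauges is bounded by a $\Ki$ function of the amplitude, so each of the resulting properties implies ISS.

\begin{exam}
The system $\dot x=e^{x^2}(-x+d)$ is ISS. With $d=x+1$, the solution from $0$ escapes in finite time, while $\int|d|^pdt=\int_0^\infty(1+x)^pe^{-x^2}dx<\infty$. Truncating this input shows that the system is not IPSS with any gain $\rho(s)=s^p$. Prescribing a gauge therefore requires a redesign.

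The chirp $d(t)=t\cos(t^5)$ has $\norm{d}_{\rho,1}=\infty$ for all $\rho\in\Ki$. Nevertheless $\rg{d}_{3/4}<\infty$, because for $h\le1$ and some constant $c$,
\[
\Big|\int_t^{t+h}d\Big|\le c\min\{(1+t)h,(1+t)^{-3}\}\le ch^{3/4}.
\]
\end{exam}

Let $\Phi^d_{s,t}$ be the flow of the driftless system $\dot X=\Gamma(X)d(t)$ from time $s$ to time $t$. For a compact set $C\subset\R^{1+n}$, let $e_C(r,h)$ be the supremum of
\[
|\Phi^d_{s,t}(Z)-Z|+|\partial_Z\Phi^d_{s,t}(Z)-\mathrm{Id}|
\]
over $Z\in C$, $N(d)\le r$ and $0\le s\le t\le s+h$. It is set to $\infty$ if one of these flows is undefined.

\begin{defin}\label{def:compat}
A gauge $N$ is \emph{compatible} with $G$ if, for every compact $C$, $e_C(r,h)\to0$ as $h\to0$ for each $r>0$, and $e_C(r,1)\to0$ as $r\to0$.
\end{defin}

Compatibility involves neither the drift nor the feedback.

\begin{lem}\label{lem:compat}
The following gauges are compatible with a smooth $G$:
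\begin{enumerate}[label=\roman*)]
\item $\rg{\cdot}_\alpha$, for every $\alpha\in(0,1]$;
\item $\norm{\cdot}_{\rho,1}$, if $\rho(s)/s\to\infty$ as $s\to\infty$;
\item $[\cdot]_\omega$, for every modulus $\omega$, if the fields $g_i(t,\cdot)$ commute for each $t$ (in particular, if $m=1$).
\end{enumerate}
\end{lem}

\begin{pf}
The pair $Y=(\Phi^d_{s,t}(Z),\partial_Z\Phi^d_{s,t}(Z))$ solves an equation $\dot Y=H(Y)d$ with $H$ smooth. It suffices to bound the displacement of $Y$ while $Y$ stays in a compact set, so in i) and ii) $H$ may be cut off.

i) Davie's estimate \cite[Chapter~10]{frizvictoir10} states that, for smooth compactly supported $H$, there is $c$ such that $|Y(s+h)-Y(s)|\le crh^\alpha$ whenever $\rg{d}_\alpha\le r$, $h\le1$ and $rh^\alpha\le1$.

ii) For $A>0$, the number $c_A:=\sup_{s\ge A}s/\rho(s)$ is finite, tends to $0$ as $A\to\infty$, and satisfies
\begin{equation}\label{eq:split}
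|d|\le A+c_A\rho(|d|).
\end{equation}
Hence $|Y(s+h)-Y(s)|\le c(Ah+c_Ar)$ for every $A>0$, which gives both limits.

iii) While $W=\int_s^td$ remains small, $\Phi^d_{s,t}$ coincides near $C$ with the time-one map of the field $\sum_iW_i\Gamma_i$, and $|W|\le r\omega(h)$.\qed
\end{pf}

Compatibility is used through the following lemma.

\begin{lem}\label{lem:remove}
Let $N$ be compatible with $G$, $C$ compact and $\eta\in(0,1]$. For every $r>0$ there is $h>0$, and for $h=1$ there is $r>0$, with the following property. If $N(d)\le r$, $s'-s\le h$, $b$ is integrable and $X:[s,s']\to C$ solves $\dot X=b(t)+\Gamma(X)d$, then some absolutely continuous $Z$ satisfies $Z(s)=X(s)$ and
\begin{equation}\label{eq:remove}
|Z-X|\le\eta,\qquad|\dot Z-b|\le\eta|b|\ \text{ a.e.}
\end{equation}
\end{lem}

\begin{pf}
Let $C'$ be the closed unit neighborhood of $C$ and arrange that $e_{C'}(r,h)\le\eta/2$. The map $Z\mapsto X(t)+Z-\Phi^d_{s,t}(Z)$ is a contraction of the closed unit ball about $X(t)$. Its fixed point is $Z(t)=(\Phi^d_{s,t})^{-1}(X(t))$. Differentiating $X=\Phi^d_{s,t}(Z)$ gives $\dot Z=\partial_Z\Phi^d_{s,t}(Z)^{-1}b$, and \eqref{eq:remove} follows.\qed
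\end{pf}

\subsection{Lyapunov functions}

Let $\Omega=\Rp\times(\R^n\setminus\{0\})$. Under Assumption~\ref{ass:rank}, $D$ is an involutive distribution of constant rank on $\{x\ne0\}$. By Frobenius' theorem it defines a foliation, and $\theta$ is constant on each leaf.

\begin{prop}\label{prop:L}
Under Assumption~\ref{ass:standing}, there are a smooth function $L$ on an open set $M$, with $\Omega\subset M\subset\{x\neq0\}$, and $\alpha_1,\alpha_2\in\Ki$ such that on $\Omega$
\begin{equation}\label{eq:L}
\alpha_1(|x|)\le e^{L}\le\alpha_2(|x|),\qquad\nabla L\cdot F\le-10.
\end{equation}
In the periodic case, $M=\{x\ne0\}$ and $L$ is $1$-periodic. If the plant is time-invariant, so is $L$. Under Assumption~\ref{ass:rank}, $L$ can also be chosen so that every critical point $z_0$ of its restriction $\varphi$ to a local leaf is isolated and satisfies
\begin{equation}\label{eq:loj}
|\varphi(z)-\varphi(z_0)|=o(|\nabla\varphi(z)|)\quad\text{as }z\to z_0.
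\end{equation}
\end{prop}

\begin{pf}
Kurzweil's converse theorem \cite{kurzweil56} gives a smooth $V$, bounded above and below by $\Ki$ functions of $|x|$, such that $-\nabla V\cdot F$ is bounded below by a continuous positive definite function of $x$. Moreover, $V$ is periodic or time-invariant if $f$ is. Hence $\nabla V\cdot F\le-\psi(V)$ on $\Omega$ for some smooth $\psi:(0,\infty)\to(0,\infty)$ with $\psi(s)\le s$. The function $L_0=11\int_1^Vds/\psi(s)$, defined on $M=\{V>0,\ x\neq0\}$, satisfies \eqref{eq:L} with $11$ in place of $10$. Every $L$ with $|L-L_0|<1$ and $|\nabla L-\nabla L_0|\,|F|<1$ therefore satisfies \eqref{eq:L}, for suitable $\alpha_1,\alpha_2$. These functions form an open set in the Whitney topology.

Let Assumption~\ref{ass:rank} hold, with $q\ge1$. By Tougeron's theorem (\cite{tougeron72}, \cite[Chapters~11 and~13]{brocker75}), there are $l$ and a real algebraic set $\Sigma$ of $l$-jets of functions at $0\in\R^q$, of codimension greater than $n+1$, such that every critical germ with $l$-jet outside $\Sigma$ has finite Milnor number. Such a germ has an isolated critical point and is a polynomial in suitable smooth coordinates. It thus satisfies the gradient inequality $|\varphi-\varphi(0)|^\vartheta\le c|\nabla\varphi|$ for some $\vartheta\in(0,1)$ \cite{lojasiewicz65}, and hence \eqref{eq:loj}.

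In a foliation chart, the jets whose restriction to the leaf lies in $\Sigma$ form a finite union of submanifolds of codimension greater than $n+1$. By Thom's transversality theorem \cite[Chapter~II]{gg73}, the functions whose jets avoid this set form a residual set. Countably many charts cover $M$, and residual sets are dense, so $L$ exists. In the periodic and time-invariant cases, apply the same argument on $(\R/\Z)\times(\R^n\setminus\{0\})$ and on $\R^n\setminus\{0\}$, respectively.\qed
\end{pf}

Fix such an $L$, set $L=-\infty$ at $x=0$, and define
\[
U(X):=L(X)+10\,\theta,\quad\text{so that}\quad\nabla U\cdot F\le0\text{ on }\Omega.
\]
The level sets of $U$ shrink toward the origin as time advances. The feedback will prevent the state from passing outward through some of them. For integers $i\ge0$ and $j$, let $c_{ij}=10i+6j$ and define the \emph{walls} and \emph{gaps}
\begin{align*}
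\cW_{ij}&=\{i\le\theta\le i+2,\ c_{ij}\le U\le c_{ij}+1\},\\
\cG_{ij}&=\{i\le\theta\le i+2,\ c_{ij}+\tfrac54\le U\le c_{ij}+\tfrac74\}.
\end{align*}
These are compact subsets of $\Omega$, and $6j-20\le L\le6j+2$ on both. A solution of \eqref{eq:ext} \emph{crosses} one of these sets if, while remaining in it, the solution goes from the lower to the upper value of $U$. A crossing lasts at most two time units.

The pair $(i,j)$ is called \emph{active} if $j\ge0$ in the periodic case, and if $j\ge-i$ otherwise. The active walls form a locally finite family in $\Rp\times\R^n$.

\begin{prop}\label{prop:walls}
Let Assumption~\ref{ass:standing} hold and let $N$ be compatible with $G$. Let $k$ be an admissible feedback, $3$-periodic in the periodic case, such that
\begin{enumerate}[label=W\arabic*)]
\item for each active $(i,j)$, no solution of \eqref{eq:ext} with $N(d)\le\max\{1,j\}$ crosses $\cW_{ij}$;\label{W1}
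\item $\nabla U\cdot(F+\Gamma k)\le0$ on every gap.\label{W2}
\end{enumerate}
Then the closed loop is $N$-ISS. Moreover, there is a nondecreasing $J:\Rp\to[-\infty,\infty)$, with $J(r)\le r+1$ and $J(r)\to-\infty$ as $r\to0$, such that $\ell(t):=L(t,x(t))$ satisfies
\begin{equation}\label{eq:step}
\ell(t)\le\max\{\ell(s),6J(r)\}+8-10(t-s)
\end{equation}
whenever $N(d)\le r$ and $t_0\le s\le t\le s+1$.
\end{prop}

\begin{pf}
Apply Lemma~\ref{lem:remove} on a gap, with $h=1$ and $b=F+\Gamma k$. By \ref{W2} and \eqref{eq:remove}, $\frac{d}{dt}U(Z)\le c\eta$ and $|U(Z)-U(X)|\le c\eta$ for small $\eta$, with $c$ independent of $\eta$. If $4c\eta<1/2$, the gap cannot be crossed. So each gap has a positive threshold on $N(d)$ below which it is not crossed.

For each $j<0$, only finitely many pairs $(i,j)$ are inactive; in the periodic case this holds up to the symmetry $\theta\mapsto\theta+3$ of \eqref{eq:ext}. Hence there are numbers $r_j>0$, with $r_j=\max\{1,j\}$ for $j\ge0$, such that no solution with $N(d)\le r_j$ goes from $U\le c_{ij}$ to $U\ge c_{ij}+2$ while $\theta\in[i,i+2]$. By decreasing $r_j$ for $j<0$, make the sequence nondecreasing, with $r_j\to0$ as $j\to-\infty$. Let $J(r)=\inf\{j:r_j\ge r\}$.

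Take a real $\lambda\ge\max\{\ell(s),6J(r)\}$. Let $i=\lfloor s\rfloor$ and let $j$ be the least integer with $c_{ij}\ge\lambda+10s$. Then $6j\ge\lambda$, so $r_j\ge r$. Also $U\le c_{ij}$ at time $s$. Thus $U<c_{ij}+2<\lambda+10s+8$ on $[s,s+1]$. This excludes finite escape and proves \eqref{eq:step}. Iteration gives
\[
\ell(t)\le\max\{\ell(t_0)-2(t-t_0),\,6J(r)\}+10.
\]
Hence \eqref{eq:NISS} holds with
\begin{equation}\label{eq:beta}
\beta(s,t)=\alpha_1^{-1}\big(e^{10-2t}\alpha_2(s)\big)
\end{equation}
and with $\gamma$ any $\Ki$ majorant of $\alpha_1^{-1}(e^{10+6J(r)})$. A majorant exists because this function is nondecreasing and tends to $0$ with $r$.\qed
\end{pf}

\section{Stabilization for every compatible gauge}

The following is the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:standing} and~\ref{ass:rank} hold, and let $N$ be any gauge compatible with $G$, for instance $\rg{\cdot}_\alpha$ with $\alpha\in(0,1]$. Then some admissible feedback makes \eqref{eq:plant} $N$-ISS. In the periodic case, the feedback can be chosen $3$-periodic.
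\end{thm}

On each wall, the feedback will imitate a fast gradient descent of $U$ along the leaves. Let $B(X)$ be the orthogonal projection of $\nabla U(X)$ onto $D(X)$. The field $B$ is smooth on $M$, and $\nabla U\cdot B=|B|^2$.

\begin{defin}
Let $a,\kappa>0$. An absolutely continuous curve $X$ in $\Omega$ is \emph{$(a,\kappa)$-descending} if
\begin{enumerate}[label=D\arabic*)]
\item $\dot X-F(X)\in D(X)$ almost everywhere;\label{D1}
\item whenever $\mu\ge\kappa$ and $|B(X)|\ge\mu$ throughout $[s,t]$,\label{D2}
\[
U(X(t))-U(X(s))\le\kappa-a\mu|X(t)-X(s)|.
\]
\end{enumerate}
\end{defin}

The property becomes stronger as $\kappa$ decreases. It places no bound on the speed along the leaves. It also allows $U$ to gain $\kappa$ on each of arbitrarily many excursions from $\{|B|\le\kappa\}$. The first lemma below shows that these gains do not accumulate. The second is a feedback version of the classical generation of brackets. They are proved in Sections~\ref{sec:pf-descend} and~\ref{sec:pf-brackets}, and both are stated under Assumptions~\ref{ass:standing} and~\ref{ass:rank}.

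\begin{lem}\label{lem:descend}
For every compact $C\subset\Omega$, $a>0$ and $\varepsilon\in(0,1]$, there is $\kappa>0$ such that every $(a,\kappa)$-descending curve $X:[t_1,t_2]\to C$ satisfies
\[
U(X(t_2))-U(X(t_1))\le\varepsilon(1+t_2-t_1).
\]
\end{lem}

\begin{lem}\label{lem:brackets}
Let $\cO\subset M$ be open, let $Y$ be a smooth section of $D$ with compact support in $\cO$, and let $\eta>0$. There are $\sigma\in(0,\eta]$ and a smooth function $v(\tau,X)\in\R^m$, $1$-periodic in $\tau$ and vanishing for $X$ outside a compact subset of $\cO$, such that
\begin{gather}
\int_0^1\sup_X|\Gamma(X)v(\tau,X)|\,d\tau\le\eta,\label{eq:short}\\
\sup_X|\Psi(X)-X-\sigma Y(X)|\le\eta\sigma,\label{eq:euler}
\end{gather}
where $\Psi$ is the flow of $dX/d\tau=\Gamma(X)v(\tau,X)$ from $\tau=0$ to $\tau=1$.
\end{lem}

\textbf{PROOF of Theorem~\ref{thm:main}.}
Let $\cO_{ij}$ be the set of points of $M$ at which
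\[
i-\tfrac12<\theta<i+\tfrac52,\qquad c_{ij}-\tfrac14<U<c_{ij}+\tfrac54.
\]
The numbers $c_{ij}$ are even, and $c_{ij}=c_{i'j'}$ implies that $3$ divides $i-i'$. Hence these open sets are pairwise disjoint, and none of them meets a gap.

Fix an active pair and put $C=\cW_{ij}$ and $r=\max\{1,j\}$. Take $\kappa$ from Lemma~\ref{lem:descend} with $a=\varepsilon=1/4$. Let $\chi$ be smooth, compactly supported in $\cO_{ij}$ and equal to $1$ on $C$. Apply Lemma~\ref{lem:brackets} to $Y=-\chi B$, with a small $\eta$ to be chosen, and set
\[
k_{ij}(X)=K\,v(K\theta,X).
\]
Consider a solution of \eqref{eq:ext} in $C$, with $k=k_{ij}$ and $N(d)\le r$. A \emph{cycle} is a time interval, of length $1/K$, during which $K\theta$ goes from one integer to the next. On a cycle or a part of one, Lemma~\ref{lem:remove} with $b=F+\Gamma k_{ij}$ gives a curve $Z$ satisfying \eqref{eq:remove} with a tolerance $\eta_K$, where $\eta_K\to0$ as $K\to\infty$. In the variable $\tau=K\theta$,
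\[
\frac{dZ}{d\tau}=\Gamma(Z)v(\tau,Z)+O(\eta_K+1/K).
\]
The implied constant depends on $v$ but not on $K$ or on the solution. By Gronwall's inequality, \eqref{eq:short} and \eqref{eq:euler}, the following holds once $K$ is large. Over a part of a cycle, the state moves by at most $2\eta$. Over a whole cycle, it moves from $X$ to a point $X^+$ with
\begin{equation}\label{eq:cycle}
|X^+-X+\sigma B(X)|\le2\eta\sigma.
\end{equation}
Since $\sigma\le\eta$, Taylor's formula gives, for small $\eta$,
\[
U(X^+)-U(X)\le-\sigma|B(X)|^2+c\eta\sigma,
\]
where $c$ depends only on $U$ and $C$.

Suppose that $|B(X)|\ge\mu\ge\kappa$ on $[s,t]$, and let $\eta\le\min\{\kappa/2,\kappa^2/(2c)\}$. Each whole cycle in $[s,t]$ then satisfies $|X^+-X|\le2\sigma|B(X)|$ and
\[
U(X^+)-U(X)\le-\tfrac\sigma2|B(X)|^2\le-\tfrac\mu4|X^+-X|.
\]
The rest of $[s,t]$ consists of at most two parts of cycles. As $\mu\le\max_C|B|$, they contribute at most $c'\eta$ to
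\[
U(X(t))-U(X(s))+\tfrac\mu4|X(t)-X(s)|,
\]
with $c'$ depending only on $U$ and $C$. Choose $\eta$ so that also $c'\eta\le\kappa$, and then choose $K$. Now \ref{D2} holds with $a=1/4$, and \ref{D1} follows from \eqref{eq:ext}. By Lemma~\ref{lem:descend}, $U$ gains at most $3/4$ along a solution in $C$. The wall is therefore not crossed.

Let $k=\sum k_{ij}$ over the active pairs. In the periodic case, construct $k_{ij}$ only for $i=0,1,2$, and sum all their translates in $\theta$ by multiples of $3$. The sum is locally finite and vanishes near $x=0$, so $k$ is admissible. It equals $k_{ij}$ on $\cW_{ij}$ and vanishes on the gaps. Thus \ref{W1} and \ref{W2} hold, and Proposition~\ref{prop:walls} applies.\qed

\begin{rem}
If $N(0)=0$, then $N$-ISS implies uniform global asymptotic stability for $d=0$. So, for smooth $G$ satisfying Assumption~\ref{ass:rank} and such a compatible $N$, the two properties are achievable by continuous time-varying feedback for exactly the same continuous drifts.\mer
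\end{rem}

\subsection{White noise in the actuators}

The bound \eqref{eq:step} does not depend on the amplitude or power of $d$, so it passes to limits that are not functions. This gives noise-to-state stability in the sense of \cite{dkw01}, for Stratonovich noise of constant intensity.

\begin{cor}\label{cor:noise}
Let Assumptions~\ref{ass:standing} and~\ref{ass:rank} hold, with $f$ smooth. Let $k$ be the feedback constructed above for $N=\rg{\cdot}_\alpha$, where $1/3<\alpha<1/2$. Let $w$ be a standard Brownian motion in $\R^m$. For every $\sigma\ge0$, the solutions of
\begin{equation}\label{eq:sde}
dx=(f+Gk)\,dt+\sigma G\circ dw
\end{equation}
are almost surely defined for all future times. For every $\varepsilon>0$ there is $\gamma_\varepsilon\in\Ki$ such that, with $\beta$ as in \eqref{eq:beta},
\[
\mathbb P\big\{|x(t)|\le\beta(|x_0|,t-t_0)+\gamma_\varepsilon(\sigma)\big\}\ge1-\varepsilon
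\]
for all $\sigma\ge0$, $t\ge t_0\ge0$ and $x(t_0)=x_0\in\R^n$.
\end{cor}

\begin{pf}
Let $w_\nu$ be the dyadic piecewise linear interpolations of $w$. For a compact interval $I$ of positive length, let $R(I)$ be the quantity \eqref{eq:rough} formed with the Stratonovich iterated integrals of $w$ over subintervals of $I$. The following facts are standard \cite[Chapters~3 and~9]{frizhairer20}. The variable $R(I)$ is almost surely positive, has finite moments, and has a law depending only on the length of $I$. Almost surely, $\rg{(\dot w_\nu)_I}_\alpha\to R(I)$. For smooth compactly supported coefficients, the solutions driven by $\dot w_\nu$ converge almost surely, uniformly on compact intervals, to the Stratonovich solution.

By causality and Theorem~\ref{thm:main}, the solutions with $d=\sigma\dot w_\nu$ are almost surely bounded on compact intervals, uniformly in $\nu$. Cutting off the coefficients outside large balls shows that the solution of \eqref{eq:sde} does not explode and is their limit. It therefore satisfies \eqref{eq:step} almost surely, with $r=2\sigma R([s,t])$.

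Iterate this bound over the nondegenerate intervals $I_l=[t-l-1,t-l]\cap[t_0,t]$, $l=0,1,\dots$, to obtain
\begin{multline*}
\ell(t)\le10+\max\Big\{\ell(t_0)-2(t-t_0),\\
\max_l\big[6J(2\sigma R(I_l))-2l\big]\Big\}.
\end{multline*}
By Markov's inequality for fourth moments, there is $A=A(\varepsilon)$ such that $R(I_l)\le A\sqrt{l+1}$ for all $l$ with probability at least $1-\varepsilon$. Put
\[
S(\sigma)=\sup_{l\ge0}\big[6J(2\sigma A\sqrt{l+1})-2l\big].
\]
Since $J(r)\le r+1$, the terms tend to $-\infty$ as $l\to\infty$, uniformly for bounded $\sigma$. Each term also tends to $-\infty$ as $\sigma\to0$. Hence $S$ is nondecreasing, $S<\infty$, and $S(\sigma)\to-\infty$ as $\sigma\to0$. Take for $\gamma_\varepsilon$ a $\Ki$ majorant of $\alpha_1^{-1}(e^{10+S})$.\qed
\end{pf}

\subsection{Proof of Lemma~\ref{lem:descend}}\label{sec:pf-descend}

If $q=0$, then $\dot X=F(X)$ and $U$ does not increase. Let $q\ge1$. The lemma will be deduced from a local statement.

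\emph{Claim.} Each $P\in C$ has a neighborhood $\cN$ and numbers $h\in(0,1]$, $b>0$, $\kappa>0$ with the following property. If $X:[t_1,t_2]\to C$ is $(a,\kappa)$-descending, $s<t_2$ and $X(s)\in\cN$, then there is $s'\in(s,t_2]$ such that
\begin{equation}\label{eq:claim}
U(X(t))\le U(X(s))+\varepsilon h\quad\forall t\in[s,s'],
\end{equation}
and either $s'=t_2$, or $s'=s+h$, or
\begin{equation}\label{eq:drop}
U(X(s'))\le U(X(s))-b.
\end{equation}

Assume the claim. Cover $C$ by finitely many of these neighborhoods and take the least $\kappa$. Apply the claim repeatedly, starting at $t_1$. Only finitely many steps can have $s'=s+h$. Since $U$ is bounded on $C$, only finitely many can then satisfy \eqref{eq:drop}. So $t_2$ is reached. Each step other than the last increases $U$ by at most $\varepsilon(s'-s)$, and the last increases it by at most $\varepsilon$. This proves the lemma.

To prove the claim, suppose first that $B(P)\ne0$. Choose $\varrho,\mu>0$ such that $|B|\ge\mu$ on the closed ball of radius $\varrho$ about $P$. Let $\cN$ be the open ball of radius $\varrho/2$, and put $h=1$, $b=a\mu\varrho/4$ and $\kappa=\min\{\mu,\varepsilon,b\}$. Let $s'$ be the earliest of $t_2$, $s+1$ and the first time at which $|X-P|=\varrho$. The claim follows from \ref{D2}.

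Suppose now that $B(P)=0$, and subtract a constant so that $U(P)=0$. Take a foliation chart $(\xi,z)\in\R^{1+n-q}\times\R^q$ centered at $P$, in which the local leaves are the sets where $\xi$ is constant. Let $F^\xi$ be the $\xi$-component of $F$. By \ref{D1},
\begin{equation}\label{eq:slow}
\dot\xi=F^\xi(X).
\end{equation}
On a fixed compact box about $P$, let $c\ge1$ bound $|F^\xi|$, $|U_\xi|$, $|U_{z\xi}|$ and the Lipschitz constant of the chart, and satisfy $|U_z|\le c|B|$. Put $\varphi(z)=U(0,z)$ and $\varepsilon'=\varepsilon/5$.

Since $U_z(P)=0$, we have $U_\xi(P)\cdot F^\xi(P)=\nabla U(P)\cdot F(P)\le0$. By continuity and Proposition~\ref{prop:L}, there is a smaller box $Q=\{|\xi|\le\varrho,\ |z|\le\varrho\}$ such that $\nabla\varphi(z)\ne0$ for $0<|z|\le\varrho$ and
\begin{align}
U_\xi(X')\cdot F^\xi(X'')&\le\varepsilon'&&\forall X',X''\in Q,\label{eq:transv}\\
3c^2|\varphi(z)|&\le\varepsilon'|\nabla\varphi(z)|&&\forall|z|\le\varrho.\label{eq:flat}
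\end{align}
Let $m_0>0$ be the minimum of $|\nabla\varphi|$ on $\{\varrho/2\le|z|\le\varrho\}$, and put $\mu=m_0/(2c)$ and $b=a\mu\varrho/(4c)$. Next choose $h\in(0,1]$ such that
\[
2ch<\varrho,\qquad 4c^2h\le m_0,\qquad 2\varepsilon h\le b.
\]
Finally, let $\kappa=\min\{\mu,\varepsilon'h\}$ and
\[
\cN=\{|\xi|<\varepsilon'h/c,\ |z|<\varrho/2,\ |U|<\varepsilon'h\}.
\]
Given $X(s)\in\cN$, let $s'$ be the earliest of $t_2$, $s+h$ and the first time at which $X$ reaches the boundary of $Q$. By \eqref{eq:slow}, $|\xi|\le2ch<\varrho$ on $[s,s']$. So the boundary can only be reached at $|z|=\varrho$, and
\begin{equation}\label{eq:close}
|U_z(X(t))-\nabla\varphi(z(t))|\le2c^2h\quad\forall t\in[s,s'].
\end{equation}

Let $t\in[s,s']$ satisfy $|B(X(t))|\le\kappa$. Then \eqref{eq:close} gives $|\nabla\varphi(z(t))|\le3c^2h$, so $\varphi(z(t))\le\varepsilon'h$ by \eqref{eq:flat}. By the mean value theorem, \eqref{eq:slow} and \eqref{eq:transv}, there is $X'\in Q$ with
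\begin{align*}
&U(X(t))-\varphi(z(t))=U_\xi(X')\cdot\xi(t)\\
&\quad=U_\xi(X')\cdot\xi(s)+\int_s^tU_\xi(X')\cdot F^\xi(X)\,d\tau\le2\varepsilon'h.
\end{align*}
Thus $U(X(t))\le3\varepsilon'h$ at all such times, however often they occur, and also at $t=s$. For any other $t\in[s,s']$, apply \ref{D2} from the last of these times preceding $t$. This gives $U(X(t))\le4\varepsilon'h$. As $U(X(s))>-\varepsilon'h$, \eqref{eq:claim} follows.

It remains to prove \eqref{eq:drop} when $|z(s')|=\varrho$. Let $s''$ be the last time before $s'$ at which $|z|=\varrho/2$. On $[s'',s']$, \eqref{eq:close} gives $|U_z|\ge m_0/2$ and hence $|B|\ge\mu$. Moreover, $|X(s')-X(s'')|\ge\varrho/(2c)$. By \ref{D2} and \eqref{eq:claim},
\[
U(X(s'))\le U(X(s))+\varepsilon h+\kappa-2b\le U(X(s))-b.
\]
This proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:brackets}}\label{sec:pf-brackets}

Let $\mathfrak L$ be the real Lie algebra generated by the fields $\phi\Gamma_i$, where $\phi$ ranges over the smooth functions with compact support in $\cO$. For every iterated bracket $E$ of the $\Gamma_i$ and every such $\phi$, the field $\phi E$ belongs to $\mathfrak L$. This follows by induction on the length of the bracket: if $\psi$ is a cutoff equal to $1$ near the support of $\phi$, then
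\[
\phi[\Gamma_i,E]=[\phi\Gamma_i,\psi E]+(\nabla\phi\cdot E)\Gamma_i.
\]
By Assumption~\ref{ass:rank}, $D$ has local frames consisting of iterated brackets. A partition of unity then shows that $Y\in\mathfrak L$. So $Y$ is a finite sum of iterated brackets of fields $\phi\Gamma_i$.

Let $Y'$ be one of these brackets, of length $l$. The corresponding iterated commutator of the time-$s$ flows of its entries equals $\mathrm{id}+s^lY'+O(s^{l+1})$ \cite{mauhart92}. The estimate is uniform because the supports are compact. Take $s=\sigma^{1/l}$ and compose the commutators associated with all the terms of $Y$. The result is a map
\[
\Psi=\mathrm{id}+\sigma Y+o(\sigma)
\]
composed of a fixed number of flows of fixed fields $\pm\phi\Gamma_i$, over times that tend to $0$ with $\sigma$.

Assign consecutive disjoint subintervals of $(0,1)$ to these flows. To realize the time-$s$ flow of $\pm\phi\Gamma_i$, let the $i$th component of $v$ be $\pm s\zeta(\tau)\phi(X)$ on its subinterval and let the other components vanish. Here $\zeta\ge0$ is smooth, is supported inside the subinterval and has integral $1$. Extend $v$ periodically. Then \eqref{eq:short} and \eqref{eq:euler} hold for small $\sigma$.\qed

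\section{When gradient feedback suffices}

The feedback of Theorem~\ref{thm:main} depends on time even if the plant does not. This section gives conditions under which the time dependence can be avoided, and shows that in general it cannot.

\subsection{Sufficient conditions}

\begin{thm}\label{thm:grad}
Let Assumption~\ref{ass:standing} and one of the following conditions hold:
\begin{enumerate}[label=\alph*)]
\item Assumption~\ref{ass:rank} holds, $D$ equals the range of $G$ for $x\ne0$, and $N$ is compatible with $G$;
\item $N=[\cdot]_\omega$, with $\omega'\in L^2(0,1)$;
\item $N=\norm{\cdot}_{\rho,1}$, with $\rho(s)/s\to\infty$ as $s\to\infty$.
\end{enumerate}
Then an admissible feedback $k=-K\,G^\top\nabla_xL$, with a scalar gain $K(t,x)\ge0$, makes \eqref{eq:plant} $N$-ISS. If the plant is time-invariant, so is $k$.
\end{thm}

By Lemma~\ref{lem:compat}, case a) covers $[\cdot]_\omega$ for \emph{every} modulus when the fields commute and $G$ has constant rank for $x\neq0$. Corollary~\ref{cor:noise} also holds for the feedback of case a), since its proof uses only the conclusions of Proposition~\ref{prop:walls}. Cases b) and c) need no rank condition, and b) includes $\rg{\cdot}_\alpha$ for $\alpha>1/2$. Case c) is a small modification of the argument of \cite{sontag89}, included to settle question (i) for IPSS.

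Case b) requires a form of Young's estimate \cite{young36}, proved in Section~\ref{sec:pf-young}. If $\omega'\in L^2(0,1)$, then $\omega(s)/s$ is square integrable by Hardy's inequality. Define
\[
\delta(h):=\int_0^h\frac{\omega(s)^2}{s^2}\,ds,\qquad\bom(h):=2\sqrt{h\,\delta(h)}.
\]
Both functions are continuous, strictly increasing and zero at $0$. Also $\omega\le\bom$, because $\omega(s)/s$ is nonincreasing.

\begin{lem}\label{lem:young}
Let $\omega'\in L^2(0,1)$, and let the matrix function $H$ and the $\R^m$-valued function $y$ be smooth on a compact set $C$. There is $c>0$ with the following property. Let $[d]_\omega\le r$, $h\le1$ and $cr\sqrt{\delta(h)}\le1$. Let $X:[s,s+h]\to C$ solve $\dot X=b(t)+H(X)d$, and put $\Lambda_b=\int_s^{s+h}|b|$. Then
\begin{equation}\label{eq:young1}
|X(s+h)-X(s)|\le2\Lambda_b+cr\omega(h)
\end{equation}
and
\begin{multline}\label{eq:young2}
\Big|\int_s^{s+h}\big(y(X(t))-y(X(s))\big)\cdot d(t)\,dt\Big|\\
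\le cr\bom(h)\big(\Lambda_b+r\bom(h)\big).
\end{multline}
\end{lem}

\textbf{PROOF of Theorem~\ref{thm:grad}.}
In each case $N$ is compatible with $G$. In case b), this follows by applying \eqref{eq:young1} with $b=0$ to the pair $Y$ in the proof of Lemma~\ref{lem:compat}.

Put $y=\Gamma^\top\nabla U=G^\top\nabla_xL$. With $k=-Ky$, condition \ref{W2} holds and
\begin{equation}\label{eq:Udot}
\tfrac{d}{dt}U(X)\le-K|y|^2+y\cdot d.
\end{equation}
It suffices to find, for each wall $C$ and each $r>0$, a number $K_0$ such that no solution with $N(d)\le r$ crosses $C$ for \emph{any} continuous gain with $K\ge K_0$ on $C$. Indeed, by local finiteness there is then a smooth $K\ge0$ that vanishes near $x=0$ and ensures \ref{W1}. In the periodic case, $K_0$ depends only on $j$, and the walls with index $j$ project into a compact shell in $\R^n\setminus\{0\}$. These shells, for $j\ge0$, form a locally finite family, so $K$ can be chosen to depend only on $x$. Proposition~\ref{prop:walls} then gives the theorem.

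\emph{Case c).} By \eqref{eq:split} and \eqref{eq:Udot}, $U$ gains at most $A^2/(2K_0)+2rc_A\max_C|y|$ in two time units. Choose $A$ and then $K_0$ to make this less than $1$.

\emph{Case a).} Since $\Gamma$ has constant rank and range $D$, there is $c\ge1$ with $|B|\le c|y|$ and $|\Gamma y|\le c|y|$ on $C$. Let $a=1/(16c^2)$ and take $\kappa$ from Lemma~\ref{lem:descend} with $\varepsilon=1/4$. It is enough to verify \ref{D2}.

Suppose that $|B|\ge\mu\ge\kappa$ on $[s,t]$, and put $b=F-K\Gamma y$. If $K_0\kappa\ge c\max_C|F|$, then
\[
|b|\le2cK|y|,\qquad\nabla U(X)\cdot b\le-K|y|\mu/c.
\]
For small $\eta$, take $h$ from Lemma~\ref{lem:remove}. On a subinterval of length at most $h$, the curve $Z$ satisfies $|\dot Z|\le4cK|y|$ and
\[
\tfrac{d}{dt}U(Z)\le\nabla U(X)\cdot b+c'\eta|b|,
\]
with $c'$ depending only on $U$ and $C$. If $\eta\le\kappa/(4c^2c')$, it follows that
\[
\tfrac{d}{dt}U(Z)\le-\frac{K|y|\mu}{2c}\le-a\mu|\dot Z|-\frac{K_0\kappa^2}{4c^2}.
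\]
Integrate and use $|Z-X|\le\eta$. The increments over the subinterval satisfy
\[
\Delta U(X)+a\mu|\Delta X|\le c''\eta-\frac{K_0\kappa^2}{4c^2}\Delta t,
\]
where $c''$ depends only on $U$ and $C$. Choose $\eta$ so that also $c''\eta\le\kappa$, and then $K_0$ so that also $K_0\kappa h\ge4c^2$. Divide $[s,t]$ into pieces of length $h$ and one shorter piece. The right-hand side is nonpositive for the former and at most $\kappa$ for the latter. Summation gives \ref{D2}.

\emph{Case b).} Write $y(t)$ for $y(X(t))$. For an interval $[s,s+h]$, let $\Lambda=\int_s^{s+h}K|y|$. Apply Lemma~\ref{lem:young} with $b=F-K\Gamma y$, and use $h\omega(1)\le\omega(h)\le\bom(h)$. This gives $h_0\in(0,1]$ and $c\ge1$, independent of the gain, such that for $h\le h_0$
\begin{align}
|y(s+h)-y(s)|&\le c\big(\Lambda+\bom(h)\big),\label{eq:y1}\\
\Big|\int_s^{s+h}y\cdot d\Big|&\le c\bom(h)\big(|y(s)|+\Lambda+\bom(h)\big).\label{eq:y2}
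\end{align}
Let $K_0>1/h_0$, $K_1=\max_CK$, $h_1=1/(2cK_1)$ and $\lambda=1/(4c)$. Divide a solution in $C$ into consecutive steps, according to the value $p=|y(s)|$ at the start $s$ of each step.

If $\lambda^2p\le\bom(h_1)$, take a step of length $h_1$. By \eqref{eq:y1}, $\Lambda\le K_1h_1(p+c\Lambda+c\bom(h_1))$, so $\Lambda\le p+\bom(h_1)$. Then \eqref{eq:Udot} and \eqref{eq:y2} give $\Delta U\le4c\lambda^{-2}\bom(h_1)^2$.

If $\lambda^2p>\bom(h_1)$, take the longest step for which
\[
\Lambda\le\lambda p,\qquad\bom(h)\le\lambda^2p,\qquad h\le h_0.
\]
By \eqref{eq:y1}, $p/2\le|y|\le3p/2$ on this step. Hence $K_0hp/2\le\lambda p$, so $h\le1/K_0<h_0$ and the third constraint is not the one that ends the step. By \eqref{eq:Udot} and \eqref{eq:y2},
\[
\Delta U\le-p\Lambda/2+2cp\,\bom(h).
\]
If the step ends with $\Lambda=\lambda p$, then $\Delta U\le0$ and $h\ge2\lambda/(3K_1)$. If it ends with $\bom(h)=\lambda^2p$, then $\Delta U\le2c\lambda^{-2}\bom(h)^2$ and $h>h_1$.

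Thus there are finitely many steps, each of length $h\le1/K_0$, and each complete step has
\[
\Delta U\le4c\lambda^{-2}\bom(h)^2\le16c\lambda^{-2}\delta(1/K_0)\,h.
\]
The last step may be cut short. The same estimates bound its increment by $c'\bom(1/K_0)$, with $c'$ independent of the gain. So $U$ gains at most $32c\lambda^{-2}\delta(1/K_0)+c'\bom(1/K_0)$ in two time units. This is less than $1$ for large $K_0$.\qed

\subsection{Sharpness of the conditions}

Consider the plants
\begin{equation}\label{eq:scalar}
\dot x=-x+(1+x^2)(u+d),\qquad x\in\R,
\end{equation}
and, with $x=(p,z)\in\R^2\times\R$,
\begin{equation}\label{eq:heis}
\dot p=-p+u+d,\quad\dot z=-\tanh z+p\wedge(u+d).
\end{equation}
Both satisfy Assumptions~\ref{ass:standing} and~\ref{ass:rank}. For \eqref{eq:heis}, $[g_1,g_2]=2\partial_z$ and $D=\R^3$.

\begin{thm}\label{thm:sharp}
\mbox{}
\begin{enumerate}[label=\alph*)]
\item If $\alpha\le1/2$, no continuous time-invariant feedback makes \eqref{eq:heis} $\rg{\cdot}_\alpha$-ISS.
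\item If $\omega'\notin L^2(0,1)$, no continuous feedback $k(t,x)$ makes \eqref{eq:heis} $[\cdot]_\omega$-ISS.
\item If $\liminf_{s\to\infty}\rho(s)/s<\infty$, no continuous feedback $k(t,x)$ makes \eqref{eq:scalar} $\norm{\cdot}_{\rho,1}$-ISS.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:grad} and~\ref{thm:sharp} together determine the gauges \eqref{eq:power} and \eqref{eq:avg} that continuous feedback can achieve for all plants satisfying Assumption~\ref{ass:standing}. They are exactly those with $\rho(s)/s\to\infty$ and $\omega'\in L^2(0,1)$, respectively. Likewise, continuous time-invariant feedback achieves $\rg{\cdot}_\alpha$-ISS for all time-invariant plants satisfying that assumption if and only if $\alpha>1/2$. By contrast, Theorem~\ref{thm:main} gives a periodic feedback for \eqref{eq:heis} for every $\alpha$.

\begin{pf}
a) Suppose that $k$ is such a feedback. Choose a smooth $\tilde k$ with $|\tilde k-k|\le1$, and let
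\[
W_\nu(t)=\sqrt{2/\nu}\,(\cos\nu t,\sin\nu t),\qquad W_\nu\wedge\dot W_\nu=2.
\]
Let $x_\nu$ solve \eqref{eq:heis} from $x_0$ with $u+d=\tilde k(x)+\dot W_\nu$. It is a solution of the closed loop with feedback $k$ and disturbance $d=\dot W_\nu+e$, where $|e|\le1$.

Over a window of length $h\le1$, the increments of $W_\nu$ are at most $\min\{\sqrt{2\nu}\,h,2\sqrt{2/\nu}\}\le2\sqrt h$. Also $|I^2(\dot W_\nu)|\le4h$, and the two mixed iterated integrals of $\dot W_\nu$ and $e$ are each at most $2h^{3/2}$. So $\rg{d}_{1/2}$ is bounded independently of $\nu$ and $x_0$. Lyons' extension theorem \cite{lyons98} gives constants $c_l$ with $|I^l_{t,t+h}(d)|\le c_l(\rg{d}_{1/2}\sqrt h)^l$ for every $l$, so $\rg{d}_\alpha$ is bounded too. Hence $|x_\nu(t)|\le\beta(|x_0|,t)+R$ for a fixed $R$.

Put $\phi(x)=\tilde k(x)-p$, $\bar p=p-W_\nu$ and $\bar z=z-\bar p\wedge W_\nu$. Then
\[
\dot{\bar p}=\phi(x),\qquad\dot{\bar z}=2-\tanh z+(p+W_\nu)\wedge\phi(x).
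\]
Since $W_\nu\to0$ uniformly, $x_\nu$ converges on compact intervals to the solution $\psi_t(x_0)$ of
\[
\dot x=b(x):=\big(\phi(x),\ 2-\tanh z+p\wedge\phi(x)\big).
\]
Therefore $|\psi_t(x_0)|\le\beta(|x_0|,t)+R$ for all $t\ge0$. In particular, no point of the sphere $|x|=R+1$ is periodic. The maps $x\mapsto(x-\psi_t(x))/t$, $t>0$, thus have no zeros on this sphere and all have the same degree. For large $t$ the degree is $1$, because $|\psi_t(x)|<R+1$. As $t\to0$ the maps converge uniformly to $-b$. But $b$ has no zero in $\R^3$, so $-b$ has degree $0$, a contradiction.

b) Suppose that such a feedback exists. For $[d]_\omega\le2\pi$ and $x(0)=0$, both $x$ and $u$ are bounded on $[0,1]$ independently of $d$. Let $W(t)=\int_0^td$ and $\bar p=p-W$. Then $W$, $\bar p$ and $\dot{\bar p}$ are bounded as well. Integration by parts gives
\begin{multline*}
z(1)=\int_0^1W\wedge\dot W\,dt+\bar p(1)\wedge W(1)\\
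+\int_0^1\big(p\wedge u-\tanh z-\dot{\bar p}\wedge W\big)dt.
\end{multline*}
So $\int_0^1W\wedge\dot W$ is bounded over all these inputs.

This bound is tested on lacunary sums, as is customary in Young's theory. Let $a_j$ be the left derivative of $\omega$ at $2^{-j}$, and let $b_j=a_j-a_{j-1}\ge0$. Identify $\R^2$ with $\mathbb C$ and take
\[
W(t)=\sum_{j=1}^{\nu}2^{-j}b_j\big(e^{2\pi\mathrm i2^jt}-1\big).
\]
Since $\sum_{j\ge1,\,2^{-j}\ge s}b_j\le\omega'(s)$ for almost every $s$,
\[
|W(t+h)-W(t)|\le2\pi\sum_jb_j\min\{2^{-j},h\}\le2\pi\omega(h).
\]
By orthogonality, $\int_0^1W\wedge\dot W=2\pi\sum_{j\le\nu}2^{-j}b_j^2$. Hence the sequence $2^{-j/2}b_j$ is square summable. So is
\[
2^{-j/2}(a_j-a_0)=\sum_{l=1}^j2^{-(j-l)/2}\,2^{-l/2}b_l,
\]
which is its convolution with a summable sequence. It follows that $\int_0^1(\omega')^2\le\sum_{j\ge1}2^{-j}a_j^2<\infty$, a contradiction.

c) Take $s_\nu\to\infty$ with $\rho(s_\nu)\le cs_\nu$. Let $d=s_\nu$ on $[0,2/s_\nu]$ and $d=0$ afterwards, so that $\norm{d}_{\rho,1}\le2c$. If \eqref{eq:NISS} held, the solutions from $x(0)=0$ and their controls would be bounded on $[0,1]$ independently of $\nu$. Then $\frac{d}{dt}\arctan x\ge s_\nu-c'$ on $[0,2/s_\nu]$ for a fixed $c'$. For large $\nu$ this gives $\arctan x(2/s_\nu)>\pi/2$, which is impossible.\qed
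\end{pf}

\subsection{Proof of Lemma~\ref{lem:young}}\label{sec:pf-young}

Let $h_l=2^{-l}h$. Since $\omega(s)/s$ is nonincreasing,
\[
2^l\omega(h_l)^2\le2h\int_{h_{l+1}}^{h_l}\frac{\omega(s)^2}{s^2}\,ds.
\]
Summation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sums}
\sum_{l\ge0}2^l\omega(h_l)^2\le\tfrac12\bom(h)^2,\qquad\sum_{l\ge0}\omega(h_l)\le\bom(h).
\end{equation}
For a subinterval $I=[t,t']$ of $[s,s+h]$, write $|I|=t'-t$ and $\Lambda_b(I)=\int_I|b|$. Let $A\ge0$ be the least constant such that
\[
|X(t')-X(t)|\le2\Lambda_b(I)+A\omega(|I|)
\]
for all such $I$. It is finite because $d$ is locally essentially bounded and $\omega(|I|)\ge|I|\omega(1)$.

Let $c_0$ bound $|H|$ and the Lipschitz constants of $H$ and $y$ on $C$, and let $E$ be $H$ or $y^\top$. Approximate $\int_IE(X)d$ by freezing $E(X)$ at the left endpoint of each of $2^l$ equal pieces of $I$. These approximations converge to the integral. The difference between the $l$th and the $(l-1)$th is a sum of $2^{l-1}$ terms. Each term is the increment of $E(X)$ over the left half of an interval times the integral of $d$ over its right half. The difference is therefore at most
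\[
c_0\big(2\Lambda_b(I)+2^{l-1}A\omega(2^{-l}|I|)\big)\,r\omega(2^{-l}|I|).
\]
Summing over $l\ge1$ and using \eqref{eq:sums} gives
\begin{multline}\label{eq:sew}
\Big|\int_I\big(E(X)-E(X(t))\big)d\Big|\\
\le c_0r\bom(|I|)\big(2\Lambda_b(I)+A\bom(|I|)\big).
\end{multline}
Now $\bom(|I|)\le2\sqrt{\delta(h)}$ and $\bom(|I|)^2\le4\delta(h)\omega(|I|)/\omega(1)$, while $\delta(h)\le\sqrt{\delta(1)\delta(h)}$. So, if $c$ is large, the condition $cr\sqrt{\delta(h)}\le1$ makes the right-hand side of \eqref{eq:sew} at most $\Lambda_b(I)+A\omega(|I|)/2$. With $E=H$, the differential equation then yields
\[
|X(t')-X(t)|\le2\Lambda_b(I)+(c_0r+A/2)\,\omega(|I|).
\]
By minimality, $A\le2c_0r$. This proves \eqref{eq:young1}, and \eqref{eq:sew} with $E=y^\top$ proves \eqref{eq:young2}.\qed

\section{Conclusion}

For stabilized control-affine plants with smooth input vector fields, feedback redesign allows the measure of the actuator disturbance to be chosen in advance. Three facts were established. (i) When the input Lie algebra has constant rank away from the origin, time-varying feedback achieves ISS for every compatible gauge, including rough path norms of all orders. For smooth plants it also achieves noise-to-state stability under Stratonovich white actuator noise. (ii) Without any rank condition, gradient feedback achieves every superlinear power gain and every modulus with square integrable derivative, and neither class can be enlarged. (iii) At H\"older orders $\alpha\le1/2$, time-invariant feedback suffices for time-invariant plants with an involutive input distribution of constant rank, but not in general.

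The constructions use high gains, with no explicit bounds, and assume exact state measurements. Unlike the analysis in \cite{hlrm25}, they require a drift that is continuous in time. Whether Assumption~\ref{ass:rank} can be removed from Theorem~\ref{thm:main} for $\alpha\le1/2$ remains open.

\end{document}
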